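# The Value of Distorted Indirect Payoff Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent chooses among $I$ actions for $T$ periods, with payoffs in $[0,1]$. As in Heller and Sarin (2001), she observes the payoff of the chosen action and perceives the payoffs of all other actions through a distortion. We ask what this indirect information is worth when she does not know the distortion.

We show that if the distortion is a single strictly increasing function, the information is worth almost as much as accurate information in terms of worst-case regret. An explicit rule has expected regret $O(\sqrt{T\log I\log T})$ for every such distortion and every payoff process, including processes that react to past choices. For $T\ge I$, order $\sqrt{T\log I}$ is unavoidable with accurate information, and order $\sqrt{IT}$ is unavoidable without indirect information. The latter bound applies again if the distortion may vary with the action or with the state of the world.

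# 1 Introduction

Much of what people hear about alternatives they did not choose is exaggerated or understated. A street vendor knows what she earned today on her own corner. She also hears how business went on a hundred other corners, but in terms she cannot convert into money. She may be confident that a more enthusiastic account means a better day, and still have no idea how much better. Nor can she check a given account, because on the day it describes she was somewhere else.

Heller and Sarin (2001) model this asymmetry. Their agent perceives the payoff $\pi$ of the chosen action correctly, and the payoff of any other action as $D(\pi)$. The distortion $D$ is increasing, common to all actions, and persistent. They show that an agent who averages these perceived payoffs and chooses myopically may settle on an inferior action, or keep returning to inferior actions forever. They also bound the amount of distortion under which she chooses optimally, and they motivate its persistence by the difficulty of verifying indirect information.

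This leaves open whether the loss is due to the information or to the way it is used. The agent could always discard the indirect information. But she would then have to try the actions one by one, and the time she needs would grow in proportion to their number. With accurate indirect information it grows only logarithmically. The question is how much of this advantage survives an unknown distortion.

Our main result is that almost all of it survives. Suppose that there are $I$ actions and $T$ periods, that payoffs lie in $[0,1]$, and that $D$ is strictly increasing. We construct a rule whose expected regret, the shortfall relative to the best action in hindsight, is at most a universal constant times
$$\sqrt{T\log I\,\log T}.$$
The rule does not depend on $D$, which may be discontinuous and arbitrarily far from the identity. The environment need not be stationary, so the result covers games. The bound is within a factor of order $\sqrt{\log T}$ of the best guarantee for an agent who observes every payoff exactly. In particular, the agent can do nearly as well as the best action after trying only a vanishing fraction of the actions.

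We then show that the result depends on the distortion being persistent and common to all actions. If $D$ may change with the state of the world, even among four known affine functions, every rule has regret at least of order $\min\{T,\sqrt{IT}\}$ in some stationary environment. If the actions are divided among $m\le T$ sources, each with its own distortion, worst-case regret is of order $\sqrt{mT}$ up to logarithmic factors. Small departures from a fixed distortion, of known maximal size, have a correspondingly small cost.

Regret has been a standard criterion for learning rules since Hannan (1957). With accurate indirect information, logit choice from cumulative payoffs attains the optimal order (Freund and Schapire (1997); see also Fudenberg and Levine (1995)). Auer et al. (2002) treat the case of no indirect information. Mannor and Shamir (2011) and Alon et al. (2015) study agents who accurately observe some of the unchosen actions. Cesa-Bianchi and Shamir (2018, Section 3) allow advance estimates of payoffs with known error margins, and their bounds grow with these margins. Maran et al. (2024) and Liu et al. (2026) study agents who observe only rankings, and show that regret can then be linear in $T$ in arbitrary environments. The estimation of a monotone function from unpaired independent samples is studied by Carpentier and Schlüter (2016) and Rigollet and Weed (2019).

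Apart from Heller and Sarin, the closest models are those of Wu et al. (2015) and Kocák et al. (2016), in which unchosen actions are observed with noise. There the relation between an observation's mean and the payoff is available to the agent, so she can form unbiased estimates from indirect information. Here that relation is an unknown function. We know of no earlier guarantee for this case that improves on discarding the indirect information.

Section 2 describes the model and the benchmarks. Section 3 constructs the rule and states the main result. Section 4 considers departures from a fixed distortion, and Section 5 gives a summary. Proofs are in the appendix.

# 2 The Model

The agent has a set of actions $A=\{1,\dots,I\}$, with $I\ge2$, and chooses for a known number $T\ge 2$ of periods. In period $t$ nature selects a payoff vector $\pi_t\in[0,1]^I$, and the agent simultaneously draws an action $a_t$ from a distribution $p_t$. Nature may randomize and may condition on everything that happened before period $t$. We call such a strategy of nature an *environment*. It is *stationary* if its draws are independent and identically distributed over time.

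After choosing, the agent observes
$$\pi_t^{i}\quad\text{for } i=a_t,\qquad\qquad D(\pi_t^i)\quad\text{for every } i\ne a_t .$$
We call the latter numbers *reports*. The function $D:[0,1]\to\mathbb R$ is strictly increasing and is otherwise unknown to her. The distortion may arise at the source or, as in Heller and Sarin, in her own perception. What matters is that her rule has access only to the distorted value. Some form of strictness is needed, since a constant $D$ conveys nothing. Weighting foregone payoffs by a positive factor, as in Camerer and Ho (1999), is a special case.

We compare the agent with a set of $N\ge2$ *plans*, the "experts" of Auer et al. (2002). At the start of period $t$ each plan $\sigma$ announces an action $\sigma_t$, which may depend on past events or on a public signal. Her *regret* is
$$R_T=\max_\sigma\sum_{t=1}^T\pi_t^{\sigma_t}-\sum_{t=1}^T\pi_t^{a_t}.$$
In the leading case the plans are the $I$ *constant plans*, each of which always announces the same action. Throughout, $C$ denotes a universal constant, which may differ between statements.

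There are two known benchmarks for constant plans.

*Accurate reports.* If $D$ is known, expected regret $C\sqrt{T\log I}$ can be guaranteed. For $T\ge\log I$ this order cannot be improved. When all payoffs are independent fair draws from $\{0,1\}$, every rule earns $T/2$ in expectation, and the best action exceeds this by an expected amount of order $\sqrt{T\log I}$ (see Cesa-Bianchi and Lugosi (2006)).

*No reports.* If reports are discarded, expected regret $C\sqrt{IT\log I}$ can be guaranteed, and order $\min\{T,\sqrt{IT}\}$ is unavoidable (Auer et al. (2002), Bubeck and Cesa-Bianchi (2012)).

Reports by themselves do not identify the best action. The following two decision problems each have two equally likely states. Reports are shown in brackets.

| | Problem 1, $\omega_1$ | Problem 1, $\omega_2$ | Problem 2, $\omega_1$ | Problem 2, $\omega_2$ |
|---|---|---|---|---|
| risky | 0 (0) | 1 (1) | 0 (0) | 1 (1) |
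| safe | 1/3 (1/2) | 1/3 (1/2) | 2/3 (1/2) | 2/3 (1/2) |

Example 1

The reports are the same in both problems, but the optimal actions differ. Reports must therefore be combined with direct experience.

The obvious way to do this is to estimate $D$ and invert it. There are two obstacles. First, the agent never sees a payoff together with its own report. Second, even if all past pairs were revealed, she could not always decode a new report. Nature can place it between the reports of all earlier low payoffs and those of all earlier high payoffs, and let a coin decide whether it stands for a low or a high payoff. Any finite sequence built in this way can be made consistent with a strictly increasing $D$. This is the familiar reason why a threshold cannot be learned with a bounded number of mistakes (Littlestone (1988)). Our rule accordingly makes no attempt to decode each report correctly.

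# 3 Learning under a Fixed Distortion

The rule adds up perceived payoffs to form scores, and chooses by a logit function of the scores. In contrast to the rule of Heller and Sarin, it lets information about one action affect the scores of others. These spillovers are designed so that, whatever the distortion, errors in the scores tend to be corrected.

The rule has a parameter $\eta\in[1/T,1/36]$. Put
$$M=\frac1{36\eta},\qquad r=\lceil 3\log_2T\rceil .$$

**Levels and scores.** A *level* is a number $x\in\{1/T,2/T,\dots,1\}$, and $\operatorname{av}_x$ denotes the average over levels. A payoff is a *success* at level $x$ if it is at least $x$. Let $b_t^i(x)=\mathbf 1\{\pi_t^i\ge x\}$, so that
$$0\le \pi_t^i-\operatorname{av}_x b_t^i(x)<1/T. \tag{1}$$
The number of successes of plan $\sigma$ is $G_t^\sigma(x)=\sum_{s\le t}b_s^{\sigma_s}(x)$, which the agent does not observe. In its place she uses *perceived payoffs* $\tilde\pi_t^i(x)$, defined below, and *scores*
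$$S_t^\sigma(x)=\sum_{s\le t}\tilde\pi_s^{\sigma_s}(x),\qquad S_t^\sigma=\operatorname{av}_xS_t^\sigma(x).$$
Initial scores are zero. She chooses action $i$ with probability
$$p_t^i=\frac{\sum_{\sigma:\sigma_t=i}\exp(\eta S_{t-1}^\sigma)}{\sum_\sigma\exp(\eta S_{t-1}^\sigma)} .$$

From now on we fix a period $t$ and a level $x$, and drop them from the notation when possible. Sums over actions run over those with $p^i>0$, and $p(B)$ denotes $\sum_{i\in B}p^i$.

**Hypotheses.** List all reports received before period $t$ from highest to lowest, breaking ties arbitrarily. Because $D$ is strictly increasing, the successes form an initial segment of the list. Let $\theta^*$ be its length. This one integer is all that the agent does not know about past successes at level $x$.

For each integer $\theta$ between zero and the length of the list, let $G^\sigma[\theta]$ be the value that $G_{t-1}^\sigma(x)$ would have if the segment had length $\theta$. The agent can compute it from her direct payoffs and the list, and it is nondecreasing in $\theta$. Define the *discrepancy* of action $i$ under hypothesis $\theta$ by
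$$f_i(\theta)=\frac1{Np^i}\sum_{\sigma:\sigma_t=i}\exp\Big(\eta\big(G^\sigma[\theta]-S_{t-1}^\sigma(x)\big)\Big)-1. \tag{2}$$
It is at least $-1$ and is nondecreasing in $\theta$. A large discrepancy means that, if $\theta$ is correct, the plans announcing $i$ have been underrated.

Let $y^j$ be the number of past reports strictly above $D(\pi_t^j)$. The agent observes $y^j$ whenever $j\neq a_t$. If $\pi^j_t$ is a success, so is every payoff with a higher report. If it is not, every success has a higher report. Hence
$$b^j=1\ \Rightarrow\ \theta^*\ge y^j,\qquad\qquad b^j=0\ \Rightarrow\ \theta^*\le y^j. \tag{3}$$

**Spillovers.** A nonnegative matrix $Q$ determines how strongly evidence about action $j$ affects the score of action $k$. We need the discrepancy of $j$ to be bounded by a $Q$-weighted sum of discrepancies, simultaneously for all relevant hypotheses. The diagonal matrix $Q_{jj}=1/p^j$ does this, and corresponds to relying on direct experience alone. But the noise it brings into the scores, measured by $\sum_{k,j}p^kp^jQ_{kj}^2$, equals the number of actions. Lemma 1 shows that monotonicity allows this quantity to be reduced to order $\log T$.

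**Lemma 1** *Let $1\le M\le T/3$. Let the $p^i$ be finitely many positive numbers with sum at most one, and let the $f_i$ be nondecreasing functions on a finite set of integers. One can construct a nonnegative matrix $Q$ and a set $H$ of actions such that:*

*(a) $Q_{kj}\le 2M$ for all $k,j$, and $Q_{kj}=0$ for $j\in H$;*

*(b) $\sum_{k,j}p^kp^jQ_{kj}^2\le16r$ and $p(H)\le 6r/M$;*

*(c) for every $j\notin H$ and every $\theta$ with $\sum_kp^k|f_k(\theta)|<3T^2$,*
$$|f_j(\theta)|\le\sum_kp^kQ_{kj}|f_k(\theta)|+\frac1T .$$

The vectors of positive discrepancies are totally ordered, as are those of negative discrepancies. The proof sorts them into $O(\log T)$ classes by size and handles each class with one matrix of rank one.

**Perceived payoffs.** The agent applies Lemma 1 to the functions (2). She then interprets the report on action $j$ by means of the numbers
$$\beta_j=\mathbf 1\Big\{\sum_kp^kQ_{kj}f_k(y^j)\le0\Big\},\qquad \beta_{kj}=\frac{\beta_j+\mathbf 1\{f_k(y^j)\le0\}}2 . \tag{4}$$
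Roughly, $f_k(y^j)\le 0$ says that the scores behind action $k$ already count reports like this one as successes. The number $\beta_j$ is the outcome of a weighted vote on that question. Writing $a=a_t$, she sets
$$z^k=\mathbf 1\{a=k\}b^k+\mathbf 1\{a\ne k\}\beta_k+4(1-p^a)Q_{ka}b^a-4\sum_{j\ne a}p^jQ_{kj}\beta_{kj}, \tag{5}$$
$$\tilde\pi^k=z^k+2\eta v_k,\qquad\text{where}\quad v_k=2+64\sum_jp^jQ_{kj}^2. \tag{6}$$

The first two terms of (5) credit the chosen action with its payoff and each other action with a guess based on its report. The last two compare what the agent received with what the reports led her to expect, and pass the difference on through $Q$. Finally, (6) inflates each perceived payoff in proportion to a bound on its variance. This device is taken from Auer et al. (2002) and Beygelzimer et al. (2011). The general idea of tailoring payoff estimates to the current logit weights appears in Lattimore and Szepesvári (2020).

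This completes the rule. It uses reports only through their order, and the number of arithmetic operations it needs is polynomial in $T$, $I$ and $N$.

The estimates $z^k$ can be badly biased. The next lemma shows that the bias is nevertheless harmless when weighted by the true discrepancies, although the agent does not know which hypothesis is true. Let $E_t$ denote expectation over $a_t$, given the past, the announcements and $\pi_t$.

**Lemma 2** *If $\sum_kp^k|f_k(\theta^*)|<3T^2$, then*
$$\sum_kp^kf_k(\theta^*)\big(b^k-E_tz^k\big)\le p(H)+\frac1T .$$

We can now state the main result.

**Proposition 3** *For every strictly increasing $D$, every environment with payoffs in $[0,1]$, every set of $N$ plans and every $\eta\in[1/T,1/36]$, the rule satisfies*
$$E[R_T]\le\frac{2\log N+1}{\eta}+6400\,r\eta T+1. \tag{7}$$
*Consequently, for all $T,N\ge2$ there is a rule, which depends on neither $D$ nor the environment, with*
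$$E[R_T]\le C\sqrt{T\log N\,\log T}.$$
*For constant plans the bound is $C\sqrt{T\log I\,\log T}$.*

To see why Lemma 2 suffices, split regret into two parts. One is the excess of a plan's score over the agent's earnings. The other is the excess of the plan's true performance over its score. The proof tracks a smooth maximum of each. Understating the payoff of action $k$ lowers the first at a rate proportional to $p^k$, and raises the second at a rate proportional to $p^k(1+f_k(\theta^*))$. The net first-order effect of all biases is therefore the sum in Lemma 2. What remains is the effect of noise, which Lemma 1(b) bounds by order $\log T$. We have not tried to optimize the constants.

In the stationary decision problems of Heller and Sarin, Proposition 3 says that the agent's expected average payoff is within $C\sqrt{\log I\log T/T}$ of the maximal expected payoff. It does not matter whether the strictly increasing $D$ preserves the order of expected payoffs. The proposition also applies to changing environments and to games.

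**Corollary 4** *Let the plans be all sequences of actions with at most $n$ switches. There is a rule which, for every strictly increasing $D$ and every environment, satisfies*
$$E[R_T]\le C\sqrt{(n+1)\,T\log(IT)\log T}.$$

**Corollary 5** *Consider a finite game with payoffs in $[0,1]$ and at most $I$ actions per player. Suppose each player has her own strictly increasing distortion and independently uses the rule of Proposition 3 with constant plans. Let $\varepsilon=C\sqrt{\log I\log T/T}$.*

*(i) The expected empirical distribution of action profiles is an $\varepsilon$-coarse correlated equilibrium: no player gains more than $\varepsilon$ by deviating to a fixed action.*

*(ii) In a two-player constant-sum game, consider the mixed strategies given by the empirical frequencies of choice. The players' maximal gains from deviating have expected sum at most $2\varepsilon$.*

The players need not know the game or observe one another's actions.

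# 4 Departures from a Fixed Distortion

The rule compares reports across periods and across actions. In this section we show that neither kind of comparison can be dispensed with, and that the comparisons need not be exact.

Suppose first that in each period nature selects a distortion $D_t$ along with $\pi_t$, and does not reveal it. The agent still learns the correct ranking of the unchosen actions in every period. In the worst case this is of no use to her.

**Proposition 6** *There are four strictly increasing affine functions with the following property. For every rule there is a stationary environment, in which $D_t$ is always one of these functions, such that regret relative to the constant plans satisfies*
$$E[R_T]\ge\tfrac1{144}\min\{T,\sqrt{IT}\}.$$

In the construction, every action receives a favorable report half of the time. The best action tends to receive its favorable reports when the stakes are high, and the changing distortion conceals the stakes. Common shocks are used to conceal a good action by Gerchinovitz and Lattimore (2016), and correlation between payoffs and the observation process by Cohen et al. (2016).

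Suppose next that the actions are partitioned, in a known way, into $m$ nonempty groups. Each group is covered by its own source, whose distortion is fixed, strictly increasing and unknown.

**Proposition 7** *With $m$ sources and constant plans, there is a rule such that*
$$E[R_T]\le C\sqrt{mT\log I\,\log T}$$
*for all distortions and environments. If $m\ge2$, then for every rule there are distortions and a stationary environment such that $E[R_T]\ge\frac1{144}\min\{T,\sqrt{mT}\}$.*

Up to logarithmic factors, the time needed to learn is thus proportional to the number of sources. The case $m=I$ is that of action-specific distortions.

These propositions also restrict the rules that can succeed under a single fixed distortion. A rule that uses reports only through their ranking within each period behaves identically whether or not the distortion changes over time. It is therefore subject to the bound of Proposition 6 even when $D$ is the identity. By Proposition 7, the same is true of a rule that only ranks reports on the same action.

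Finally, suppose that reports are only approximately ordered. Along with $\pi_t$, nature selects a vector $\hat\pi_t\in[0,1]^I$ with $|\hat\pi_t^i-\pi_t^i|\le\delta$ for all $i$. The reports are $D(\hat\pi_t^i)$, where $D$ is fixed, strictly increasing and unknown. The errors may depend on the action, the state and the history.

**Proposition 8** *Let $\delta\in[0,1]$ be known. For any set of $N$ plans there is a rule such that, for every $D$ and every environment of this kind,*
$$E[R_T]\le C\big(\sqrt{T\log N}+\delta T\big)\log T .$$
*For constant plans, every rule has $E[R_T]\ge\frac{\delta}{144}\min\{T,\sqrt{IT}\}$ in some such environment.*

When $I\ge T$ the lower bound is of order $\delta T$, so the dependence on $\delta$ is then correct up to the factor $\log T$. Since the rule uses only the order of reports, the proposition also covers coarse ratings, that is, weakly increasing distortions that are constant on no interval longer than $\delta$. One takes $\hat\pi_t^i$ to be a fixed representative of the payoffs that share the rating of $\pi_t^i$.

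# 5 Summary and Conclusions

We have measured the value of indirect payoff information by the worst-case regret it permits. Under one unknown strictly increasing distortion, this regret is within a factor of order $\sqrt{\log T}$ of what accurate information permits. The size and shape of the distortion play no role in the bound. What matters is that the same distortion applies in every period and to every action. If either property is dropped, the lower bound for learning without indirect information returns.

For strictly increasing distortions, the lasting losses found by Heller and Sarin can therefore be avoided without giving up the speed that indirect information provides. The rule that achieves this asks more of the agent than theirs does. She must randomize, remember the order of past reports, and let experience with one action affect her view of others.

Two questions remain open. We do not know whether the factor $\sqrt{\log T}$ in Proposition 3 is necessary. Nor do we know whether an agent who stores only a few numbers per action can obtain a comparable guarantee.

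# 6 Appendix

**Proof.** Lemma 1.

Write $\|g\|^2=\sum_kp^kg_k^2$. For a nonnegative vector $g$ and an integer $\ell$, let $[g]_\ell$ be the vector with coordinates $\min\{2^{-\ell}g_k,\sqrt M\}$.

Consider only those $\theta$ with $\sum_kp^k|f_k(\theta)|<3T^2$. The positive parts $f^+(\theta)$ form a finite chain in the coordinatewise order, and so do the negative parts $f^-(\theta)=\max\{-f(\theta),0\}$. We carry out the following construction for each of the two chains.

Every $g$ in the chain satisfies
$$\|[g]_r\|^2\le\sqrt M\,2^{-r}\sum_kp^kg_k\le 3M/T\le1.$$
Assign $g$ to class $\ell$, where $\ell$ is the least integer in $\{-r,\dots,r\}$ with $\|[g]_\ell\|\le1$.

Fix a nonempty class $\ell$, with least element $\underline g$ and greatest element $\bar g$. Put $\zeta=[\bar g]_\ell$, so that $\|\zeta\|\le1$. Place in $H$ every $j$ with $\zeta_j=\sqrt M$. These actions have total weight at most $1/M$. For all other $j$, and all $g$ in the class,
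$$g_j\le2^\ell\zeta_j. \tag{8}$$
If $\ell=-r$, this gives $g_j\le T^{-3}\sqrt M\le1/T$.

If $\ell>-r$, put $w=[\underline g]_{\ell-1}$. By the minimality of $\ell$ we have $\|w\|>1$. Hence $\xi=w/\|w\|$ has norm one and coordinates at most $\sqrt M$. Every $g$ in the class satisfies $g\ge\underline g\ge2^{\ell-1}w$, and so $\sum_kp^k\xi_kg_k\ge2^{\ell-1}$. Together with (8), this yields
$$g_j\le\sum_kp^k\,(2\xi_k\zeta_j)\,g_k\qquad\text{for } j\notin H. \tag{9}$$
The matrix $(2\xi_k\zeta_j)$ has entries at most $2M$, and $\sum_{k,j}p^kp^j(2\xi_k\zeta_j)^2\le4$.

The two chains give at most $4r+2\le6r$ classes and at most $4r$ matrices. Let $Q$ be the entrywise maximum of these matrices (zero if there are none), with the columns in $H$ set to zero. Parts (a) and (b) follow. For (c), note that $|f_j(\theta)|$ is the $j$th coordinate of $f^+(\theta)$ or of $f^-(\theta)$, and that both vectors are bounded by $|f(\theta)|$. Now apply (9), or the bound for class $-r$. ■

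**Proof.** Lemma 2.

Given the past and $\pi_t$, the numbers $y^j$, $\beta_j$ and $\beta_{kj}$ are determined for every $j$, whether or not the agent goes on to observe them. Taking expectations in (5),
$$b^k-E_tz^k=(1-p^k)(b^k-\beta_k)-4\sum_jp^j(1-p^j)Q_{kj}(b^j-\beta_{kj}).$$
The sum in the lemma therefore equals
$$\sum_jp^j(1-p^j)\Big[f_j(\theta^*)(b^j-\beta_j)-4L_j\Big],\qquad L_j=\sum_kp^kQ_{kj}f_k(\theta^*)(b^j-\beta_{kj}). \tag{10}$$

Fix $j$, and write $c_k=p^kQ_{kj}$ and $y=y^j$. We claim that
$$4L_j\ge|b^j-\beta_j|\sum_kc_k|f_k(\theta^*)|. \tag{11}$$
Let $F^\pm=\sum_kc_kf_k^\pm(y)$ and $\Delta=\sum_kc_k|f_k(\theta^*)-f_k(y)|$. By (4), $\beta_j=1$ exactly when $F^+\le F^-$. There are four cases, and in each we use (3) and the monotonicity of $f_k$.

1. If $b^j=\beta_j=0$, then $\theta^*\le y$. The factor $b^j-\beta_{kj}$ is $-1/2$ when $f_k(y)\le0$ and zero otherwise. Every term of $L_j$ is nonnegative.

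2. If $b^j=\beta_j=1$, then $\theta^*\ge y$. The factor is $1/2$ when $f_k(y)>0$ and zero otherwise. Again every term is nonnegative.

3. If $b^j=1$ and $\beta_j=0$, then $\theta^*\ge y$ and $F^+>F^-$. The factor is $1$ when $f_k(y)>0$ and $1/2$ otherwise. Splitting $f_k(\theta^*)$ into $f_k(\theta^*)-f_k(y)$ and $f_k(y)$ gives $L_j\ge\Delta/2+F^+-F^-/2$.

4. If $b^j=0$ and $\beta_j=1$, then $\theta^*\le y$ and $F^-\ge F^+$. The factor is $-1$ when $f_k(y)\le0$ and $-1/2$ otherwise. The same splitting gives $L_j\ge\Delta/2+F^--F^+/2$.

In the last two cases,
$$L_j\ge\frac\Delta2+\frac{F^++F^-}4\ge\frac14\sum_kc_k|f_k(\theta^*)|.$$
This proves (11).

If $j\notin H$, then (11) and Lemma 1(c) show that the bracket in (10) is at most $1/T$. If $j\in H$, column $j$ of $Q$ is zero, so $L_j=0$ and $\beta_j=1$. The bracket is then $f_j(\theta^*)(b^j-1)$, which is at most one because $f_j\ge-1$. Summing over $j$ completes the proof. ■

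**Proof.** Proposition 3.

*Step 1: bounds on perceived payoffs.* Fix $t$, $x$ and $k$, and let $V=\sum_jp^jQ_{kj}^2$. By (5), $z^k=z_0+z_1-z_2$, where
$$z_0\in\{0,1\},\qquad 0\le z_1\le4Q_{ka},\qquad 0\le z_2\le4\sum_jp^jQ_{kj}.$$
Thus $z_1,z_2\le8M$, $E_tz_1^2\le16V$ and $z_2^2\le16V$. Both $(z^k)^2$ and $(z^k-b^k)^2$ are at most $2+2z_1^2+2z_2^2$. Since $M\ge1$ and $\eta M=1/36$, we obtain
$$\eta|z^k|\le\tfrac14,\qquad\eta|z^k-b^k|\le\tfrac14,\qquad E_t(z^k)^2\le v_k,\qquad E_t(z^k-b^k)^2\le v_k, \tag{12}$$
and $\eta^2v_k\le258\,\eta^2M^2\le1/5$. In particular $-1/4\le\eta\tilde\pi^k\le1$.

We use the inequality $e^u\le1+u+u^2$, valid for $u\le1$. First, $E_t(\eta\tilde\pi^k)^2\le2\eta^2v_k+8\eta^4v_k^2\le4\eta^2v_k$, and so
$$E_t\exp(\eta\tilde\pi^k)\le1+\eta E_tz^k+6\eta^2v_k. \tag{13}$$
Second, put $d=\eta(b^k-E_tz^k)$, so that $d\ge-1/4$. Then
$$E_t\exp\big(\eta(b^k-z^k)\big)\le1+d+\eta^2v_k\le(1+d)\exp(2\eta^2v_k),$$
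and hence
$$E_t\exp\big(\eta(b^k-\tilde\pi^k)\big)\le1+\eta(b^k-E_tz^k). \tag{14}$$

*Step 2: a potential.* Define
$$W_t=\frac1N\sum_\sigma\exp(\eta S_t^\sigma),\qquad U_t(x)=\frac1N\sum_\sigma\exp\Big(\eta\big(G_t^\sigma(x)-S_t^\sigma(x)\big)\Big).$$
Let $U_t=\operatorname{av}_xU_t(x)$ and $X_t=\sum_{s\le t}\operatorname{av}_xb_s^{a_s}(x)$, and put
$$\Psi_t=\log W_t-\eta X_t+U_t .$$
Then $\Psi_0=1$.

By the convexity of the exponential,
$$\frac{W_t}{W_{t-1}}=\sum_kp^k\exp\big(\eta\operatorname{av}_x\tilde\pi^k(x)\big)\le\operatorname{av}_x\sum_kp^k\exp\big(\eta\tilde\pi^k(x)\big).$$
Also $E_t(X_t-X_{t-1})=\operatorname{av}_x\sum_kp^kb^k$. Using $\log u\le u-1$ and (13), we obtain
$$E_t\Big[\log\frac{W_t}{W_{t-1}}-\eta(X_t-X_{t-1})\Big]\le\operatorname{av}_x\sum_kp^k\Big[\eta(E_tz^k-b^k)+6\eta^2v_k\Big]. \tag{15}$$

Since $G^\sigma[\theta^*]=G^\sigma_{t-1}(x)$, definition (2) gives
$$U_{t-1}(x)=\sum_kp^k\big(1+f_k(\theta^*)\big),\qquad U_t(x)=\sum_kp^k\big(1+f_k(\theta^*)\big)\exp\big(\eta(b^k-\tilde\pi^k)\big).$$
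By (14),
$$E_tU_t(x)-U_{t-1}(x)\le\eta\sum_kp^k\big(1+f_k(\theta^*)\big)(b^k-E_tz^k). \tag{16}$$
Averaging (16) over levels and adding (15),
$$E_t\Psi_t-\Psi_{t-1}\le\operatorname{av}_x\Big[\eta\sum_kp^kf_k(\theta^*)(b^k-E_tz^k)+6\eta^2\sum_kp^kv_k\Big]. \tag{17}$$

Suppose that $U_{t-1}\le2T$. There are $T$ levels, so $U_{t-1}(x)\le2T^2$ at each of them. Therefore
$$\sum_kp^k|f_k(\theta^*)|\le1+U_{t-1}(x)<3T^2,$$
and Lemma 2 applies at every level. By Lemma 1(b), $p(H)\le216r\eta$ and $\sum_kp^kv_k\le2+1024r$. Since $1/T\le\eta$, inequality (17) gives
$$E_t\Psi_t-\Psi_{t-1}\le\eta^2(216r+1+12+6144r)\le6400\,r\eta^2. \tag{18}$$

*Step 3: from the potential to regret.* Let $\tau$ be the first period with $U_\tau>2T$, and let $\tau=T$ if there is none. The event $\{t\le\tau\}$ is determined before period $t$, and (18) holds on it. All variables are bounded, so summing over periods gives
$$E\Psi_\tau\le1+6400\,r\eta^2T. \tag{19}$$

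Let $R'=\max_\sigma\operatorname{av}_xG_T^\sigma(x)-X_T$. By (1), $R_T\le R'+1$. We claim that on every path
$$\eta R'\le2\log N+\Psi_\tau. \tag{20}$$
Suppose first that $U_\tau>2T$. We have $\log W_\tau\ge-T/4$ by Step 1, and $\eta X_\tau\le T/36$. Hence $\Psi_\tau\ge T\ge\eta R'$.

Otherwise $\tau=T$. For every plan $\sigma$ and level $x$,
$$\eta S_T^\sigma\le\log N+\log W_T,\qquad\eta\big(G_T^\sigma(x)-S_T^\sigma(x)\big)\le\log N+U_T(x),$$
where the second inequality uses $\log u\le u$. Average the second inequality over levels, add the first, and subtract $\eta X_T$. This proves (20), and (7) follows from (19).

*Step 4: the choice of $\eta$.* Take $\eta=\sqrt{\log N/(T\log T)}$. If this lies in $[1/T,1/36]$, then (7) gives the stated bound. If it does not, then $T<\max\{1/\eta,36\eta T\}\le C\sqrt{T\log N\log T}$, and every rule satisfies the bound. ■

**Proof.** Corollaries 4 and 5.

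There are at most $(IT)^{n+1}$ sequences with at most $n$ switches, which gives Corollary 4.

In a game, the opponents of each player constitute an environment for her. Her maximal gain from a fixed deviation, under the empirical distribution of profiles, is $R_T/T$. Taking expectations gives (i). In a two-player constant-sum game, payoffs add up to the same constant under the empirical distribution and under the product of its marginals. The payoff from a fixed deviation depends only on the opponent's marginal. The sum of the gains in (ii) is therefore the sum of the two regrets divided by $T$. ■

**Proof.** Proposition 6.

We first record the testing argument of Auer et al. (2002) in the form we need. Let the actions be partitioned into $m\ge2$ groups, and put $\varepsilon=\frac13\min\{1,\sqrt{m/T}\}$. Suppose that for each group $g$ there is a stationary environment with the following properties.

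- Payoffs have distribution $\nu'$ for actions in $g$, and $\nu$ for all other actions.
- The mean of $\nu'$ exceeds that of $\nu$ by at least $\varepsilon/12$, and the relative entropy satisfies $\mathrm{KL}(\nu\|\nu')\le\varepsilon^2$.
- Whichever action is chosen, the reports are independent of the direct payoff, and their distribution does not depend on $g$.

Let $P_g$ be the law of the agent's actions and observations in this environment. Let $P_0$ be the law when reports are as above but every direct payoff has distribution $\nu$. Let $n_g$ be the number of periods in which she chooses from $g$.

The chain rule gives $\mathrm{KL}(P_0\|P_g)\le\varepsilon^2E_0n_g$. By Pinsker's inequality, $E_gn_g\le E_0n_g+T\varepsilon\sqrt{E_0n_g/2}$. Averaging over groups, and using $\sum_gE_0n_g=T$ and concavity,
$$\frac1m\sum_gE_gn_g\le\frac Tm+T\varepsilon\sqrt{\frac T{2m}}\le\frac{3T}4 .$$
Hence, for some $g$,
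$$E_gR_T\ge\frac\varepsilon{12}\cdot\frac T4=\frac1{144}\min\{T,\sqrt{mT}\}. \tag{21}$$

Now take $m=I$, so that $g$ is a single action. In each period draw independent fair bits $Z,Y^1,\dots,Y^I$. Given these bits, the stakes are *high* with probability $(1+\varepsilon)/2$ if $Y^g=1$, and with probability $(1-\varepsilon)/2$ if $Y^g=0$. Otherwise they are *low*. Set
$$\text{high:}\quad\pi^i=\frac{2Y^i+Z}3,\quad D_t(u)=\frac{3u-Z}2;\qquad\qquad\text{low:}\quad\pi^i=\frac{Y^i+2Z}3,\quad D_t(u)=3u-2Z.$$
There are four possible distortions, and the report on action $i$ is always $Y^i$.

Suppose the agent chooses $j\ne g$. Given the reports and the stakes, $(Y^j,Z)$ is a pair of independent fair bits. Her payoff is therefore independent of the reports, and has the uniform distribution $\nu$ on $\{0,\frac13,\frac23,1\}$.

Suppose she chooses $g$. Her payoff depends only on $Y^g$, $Z$ and the stakes, and so it is again independent of the reports. Its distribution on the same four points is
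$$\nu'=\Big(\frac14,\ \frac{1-\varepsilon}4,\ \frac{1+\varepsilon}4,\ \frac14\Big).$$
The difference of means is $\varepsilon/12$, and $\mathrm{KL}(\nu\|\nu')=-\frac14\log(1-\varepsilon^2)\le\varepsilon^2$. Thus (21) applies. ■

**Proof.** Proposition 7.

For the upper bound, keep a separate list of reports for each source. At each level every list has its own true hypothesis. Because plans are constant, $f_i$ depends only on the hypothesis for the source of $i$. Define $y^j$ using the list of the source of $j$, so that (3) holds for that source.

Apply Lemma 1 within each group, with the weights $p^i$ left unnormalized. Let $Q$ be the resulting block diagonal matrix, and let $H$ be the union of the exceptional sets. Both bounds in Lemma 1(b) are multiplied by $m$.

The proof of Lemma 2 treats one column at a time, and each column involves only one group. It therefore remains valid, with each $f_k$ evaluated at the true hypothesis for its own source. The proof of Proposition 3 then gives (7) with $mr$ in place of $r$. Take $\eta=\sqrt{\log I/(mT\log T)}$ and conclude as in Step 4.

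For the lower bound, let payoffs be independent across actions and periods. Let $\nu$ be uniform on $[0,1]$, and let $\nu'$ have density $1-\varepsilon$ on $[0,\frac12)$ and $1+\varepsilon$ on $[\frac12,1]$. Let the distortion of each source be the distribution function of the payoffs in its group, which is strictly increasing. All reports are then independent and uniform on $[0,1]$, and independent of the direct payoff. The difference of means is $\varepsilon/4$, and $\mathrm{KL}(\nu\|\nu')=-\frac12\log(1-\varepsilon^2)\le\varepsilon^2$. Thus (21) applies. ■

**Proof.** Proposition 8.

For the lower bound, multiply the payoffs in the proof of Proposition 6 by $\delta$, put $\hat\pi^i=\delta Y^i$, and let $D$ be the identity. The upper bound requires two changes to the rule.

*Step 1: a matrix with small column sums.* We construct $Q$ and $H$ satisfying Lemma 1, except that the first inequality of (b) is replaced by
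$$\sum_{k,j}p^kp^jQ_{kj}^2\le48r^2\qquad\text{and}\qquad\sum_kp^kQ_{kj}\le12r\quad\text{for all } j. \tag{22}$$

Fix one of the $4r+2$ numbers $s=\pm2^\ell$, where $\ell$ is an integer with $|\ell|\le r$. The sets $B(\theta)=\{k:f_k(\theta)/s\ge1\}$ are nested. For each $j$ that belongs to one of them, let $B_j$ be the smallest one containing $j$.

If $p(B_j)<1/M$, place $j$ in $H$. By nestedness, these actions have total weight less than $1/M$. Otherwise put $Q^s_{kj}=2/p(B_j)$ for $k\in B_j$. All other entries of $Q^s$ are zero.

The entries of $Q^s$ are at most $2M$, and $\sum_kp^kQ_{kj}^s\le2$. Order the nonzero columns by the size of $B_j$. The total weight of the columns up to and including $j$ is at most $p(B_j)$. Summing over nonzero columns, we therefore have
$$\sum_{k,j}p^kp^j(Q^s_{kj})^2=4\sum_j\frac{p^j}{p(B_j)}\le4\int_0^1\frac{du}{\max\{u,1/M\}}=4(1+\log M)\le8r.$$
Let $Q$ be the entrywise maximum of the $Q^s$, with the columns in $H$ set to zero. Then (a), (22) and $p(H)\le6r/M$ hold.

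To check (c), let $j\notin H$ and $\sum_kp^k|f_k(\theta)|<3T^2$. For $s=\pm2^r$ we have $p(B(\theta))<3T^2/2^r\le1/M$, so that $B(\theta)\subseteq H$. Hence $|f_j(\theta)|<2^r$. If $|f_j(\theta)|<2^{-r}$, part (c) is immediate. Otherwise choose $s$ with $1\le f_j(\theta)/s<2$. Then $B_j\subseteq B(\theta)$, and
$$\sum_kp^kQ^s_{kj}|f_k(\theta)|\ge2|s|>|f_j(\theta)|.$$

*Step 2: rounding direct payoffs upward.* Redefine $b^i=\mathbf 1\{\hat\pi^i\ge x\}$, so that (3) holds when reported successes are defined by $\hat\pi$. Let $h^i=\mathbf 1\{\pi^i+\delta\ge x\}$. Then
$$h^i\ge b^i,\qquad\operatorname{av}_x(h^i-b^i)\le2\delta+1/T.$$
The agent does not observe $b^a$, and uses $h^a$ in its place, both in (5) and in counting the successes of plans. Thus $G_t^\sigma(x)$ now increases by $h^{\sigma_t}$ if $\sigma_t=a_t$, and by $b^{\sigma_t}$ otherwise. The functions $f_i$ remain nondecreasing.

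Let $z^k$ still denote expression (5) computed with $b^a$. Lemma 2 applies to it. The quantity the agent actually uses is
$$z^k+\Big(\mathbf 1\{a=k\}+4(1-p^a)Q_{ka}\Big)(h^a-b^a). \tag{23}$$
For a plan announcing $k$, the increment of $G^\sigma(x)-S^\sigma(x)$ is therefore at most $b^k-z^k-2\eta v_k$. Hence (16) continues to hold.

The quantity (23) has the form $z_0+z_1-z_2$ considered in Step 1 of the proof of Proposition 3, so it satisfies (12) and (13) in place of $z^k$. Define $X_t$ using $b$. By (22), the right side of (15) increases by at most
$$\eta(1+48r)\operatorname{av}_x\sum_jp^j(h^j-b^j)\le49r\eta\,(2\delta+1/T).$$
Consequently (18) becomes
$$E_t\Psi_t-\Psi_{t-1}\le Cr^2\eta^2+49r\eta\,(2\delta+1/T).$$

Inequality (20) is unchanged. Since $G_T^\sigma(x)\ge\sum_tb_t^{\sigma_t}(x)$, we now have $R_T\le R'+2\delta T+1$. It follows that
$$E[R_T]\le\frac{2\log N+1}\eta+Cr^2\eta T+50r(2\delta T+1).$$
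Take $\eta=\sqrt{\log N/T}\,/\log T$ and conclude as in Step 4 of the proof of Proposition 3. ■

# 7 References

1. N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren (2015): "Online learning with feedback graphs: Beyond bandits," *Conference on Learning Theory*.
2. P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002): "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 32, 48-77.
3. A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire (2011): "Contextual bandit algorithms with supervised learning guarantees," *Artificial Intelligence and Statistics*.
4. S. Bubeck and N. Cesa-Bianchi (2012): "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Foundations and Trends in Machine Learning*, 5, 1-122.
5. C. Camerer and T. Ho (1999): "Experience-weighted attraction learning in normal form games," *Econometrica*, 67, 827-874.
6. A. Carpentier and T. Schlüter (2016): "Learning relationships between data obtained independently," *Artificial Intelligence and Statistics*.
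7. N. Cesa-Bianchi and G. Lugosi (2006): *Prediction, learning, and games*, Cambridge University Press.
8. N. Cesa-Bianchi and O. Shamir (2018): "Bandit regret scaling with the effective loss range," *Algorithmic Learning Theory*; arXiv:1705.05091.
9. A. Cohen, T. Hazan and T. Koren (2016): "Online learning with feedback graphs without the graphs," *International Conference on Machine Learning*.
10. Y. Freund and R. Schapire (1997): "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, 55, 119-139.
11. D. Fudenberg and D. Levine (1995): "Consistency and cautious fictitious play," *Journal of Economic Dynamics and Control*, 19, 1065-1089.
12. S. Gerchinovitz and T. Lattimore (2016): "Refined lower bounds for adversarial bandits," *Advances in Neural Information Processing Systems*.
13. J. Hannan (1957): "Approximation to Bayes risk in repeated play," *Contributions to the Theory of Games*, 3, 97-139.
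14. D. Heller and R. Sarin (2001): "Adaptive learning with indirect payoff information," mimeo, University of Chicago and Texas A&M University.
15. T. Kocák, G. Neu and M. Valko (2016): "Online learning with noisy side observations," *Artificial Intelligence and Statistics*; arXiv:2604.13740.
16. T. Lattimore and C. Szepesvári (2020): "Exploration by optimisation in partial monitoring," *Conference on Learning Theory*.
17. N. Littlestone (1988): "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 2, 285-318.
18. M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar and K. Zhang (2026): "Online learning and equilibrium computation with ranking feedback," arXiv:2603.19221.
19. S. Mannor and O. Shamir (2011): "From bandits to experts: On the value of side-observations," *Advances in Neural Information Processing Systems*.
20. D. Maran, F. Bacchiocchi, F. Stradi, M. Castiglioni, N. Gatti and M. Restelli (2024): "Bandits with ranking feedback," *Advances in Neural Information Processing Systems*.
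21. P. Rigollet and J. Weed (2019): "Uncoupled isotonic regression via minimum Wasserstein deconvolution," *Information and Inference*, 8, 691-717.
22. Y. Wu, A. György and C. Szepesvári (2015): "Online learning with Gaussian payoffs and side observations," *Advances in Neural Information Processing Systems*.
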